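\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathsf E}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\be}{\mathbf e}

\begin{document}

\title{\bf A Support Shared by Many Frequency Bands Narrows the Computational Gap in Sparse Principal Component Analysis of Gaussian Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal subspace supported on $s$ coordinates can be estimated from about $s$ observations, but known polynomial-time methods need about $s^2$. In the frequency domain this price is paid within each band. We show that most of it can be avoided when many bands share a support. Consider a stationary Gaussian series whose spectral density matrix is bounded and $L$-Lipschitz, and whose principal subspaces, of fixed dimension, lie in one set of $s$ channels. The rest of the spectrum is arbitrary, and no eigengap is required. For each fixed integer $q$, a semidefinite program of polynomial size has small excess reconstruction error once the length of the series exceeds $s^{1+1/q}L+s^2L^{1-1/(2q)}$, up to a logarithmic factor. Band-by-band guarantees need length $s^2L$, and every estimator needs $sL$. When $L\ge s^{2q-2}$, the price of computation therefore falls from $s$ to at most $s^{1/q}$, up to a logarithm. When $L\le s^2$, length $s^2L^{3/4}$ suffices. For one component and at least $s^2$ channels, we prove a lower bound with these same exponents for low-degree polynomial tests, in a testing problem that any uniformly consistent estimator would solve.
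\end{abstract}

\section{Introduction}

The best way to compress a stationary $p$-variate series through $d$ linear filters is to project it, frequency by frequency, on the leading $d$-dimensional eigenspace of its spectral density matrix (Brillinger, 2001, Chapter 9). When $p$ is large, these eigenspaces cannot be estimated without further structure. The usual remedy, taken from the analysis of independent data (Johnstone and Lu, 2009), is to assume that only $s$ channels carry them.

Sparsity raises a computational difficulty. With independent observations and a fixed eigengap, a sample of order $s\log p$ suffices for exhaustive search (Vu and Lei, 2013). The guarantees for the Fantope relaxation (Vu et al., 2013), for its refinement by orthogonal iteration (Wang et al., 2014), and for recent combinatorial methods (Kumar et al., 2026) require order $s^2$, up to logarithms. The planted clique hypothesis implies that the square is unavoidable (Berthet and Rigollet, 2013; Wang et al., 2016; Brennan and Bresler, 2019), and there are related lower bounds for sum-of-squares relaxations (Ma and Wigderson, 2015; Hopkins et al., 2017). Smaller samples are known to suffice under extra structure, such as white noise with decaying loadings (Xu et al., 2025).

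Lu et al.\ (2016) and Namdari et al.\ (2024) carried sparse principal component analysis (PCA) to the frequency domain. The second paper assumes that the principal subspaces at all frequencies have the same support, and proposes to share information between frequencies. Its algorithm starts from the Fantope relaxation at one frequency, and its theory holds the mixing rate fixed. If the spectrum has Lipschitz constant $L$, a band on which it is nearly constant contains only about $n/L$ Fourier ordinates. The guarantee for such a start then calls for $n\gtrsim s^2L$, although the loadings have only about $sL$ parameters. This leads to the question studied here: can a common support remove the extra factor $s$?

The obvious ways of pooling do not answer it. If the residual series is white, then marginal variances reveal the support, but for a general spectrum they need not. Averaging covariance matrices is useful when they are perturbations of one matrix (Banerjee and Honorio, 2022), but loadings whose phases change with frequency cancel in the average. Averaging squared cross-spectra avoids the cancellation, but weak dependence among the other channels can hide the support from that statistic too.

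Our main contribution is a polynomial-time estimator that pools the bands whatever the residual spectrum is. For Gaussian series with bounded, $L$-Lipschitz spectrum, a common support and fixed $d$, the required lengths are as follows, with constants and logarithms omitted.

\begin{center}
\begin{tabular}{ll}
\toprule
Guarantee for the Fantope relaxation within a band & $s^2L$\\
Sufficient in polynomial time if $L\le s^2$ & $s^2L^{3/4}$\\
Sufficient in polynomial time if $L\ge s^{2q-2}$, $q$ fixed & $s^{1+1/q}L$\\
Necessary for every estimator if $s\ge 2d$ & $sL$\\
\bottomrule
\end{tabular}
\end{center}

Thus, for every $\epsilon>0$, polynomially many bands bring the sample needed in each band down from $s^2$ to $s^{1+\epsilon}$. No band has to be strong enough to be solved alone. The same bound holds for groups of independent observations with unrelated covariance matrices and a common support. We also show, for $d=1$ and $p\ge s^2$, that low-degree polynomial tests fail when $n$ is polynomially smaller than $s^2L^{3/4}$. That result is unconditional for polynomials, and is only evidence about other algorithms. For $L>s^2$ our upper and lower bounds do not match in general.

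The estimator applies the moment hierarchy (Lasserre, 2001; Henrion and Lasserre, 2006) to the indicator of the support. The analysis follows the practice of certifying moment bounds by sums of squares (Hopkins and Li, 2018; Kothari et al., 2018). Certificates for sparse quadratic forms were used in sparse PCA by d'Orsi et al.\ (2020), and bounding a sparse polynomial by its largest coefficient is a device of Diakonikolas et al.\ (2022). The new observation is that only the sampling noise has to be certified, and only on average over bands. The lower bound uses moment matching, in the spirit of Diakonikolas et al.\ (2017), and treats a dependent null law as in Schramm and Wein (2022) and Rush et al.\ (2023).

Section 2 formulates the problem and Section 3 gives the estimator. Section 4 states the main results, and Section 5 derives the sample sizes above by choosing the tuning parameters. Section 6 discusses limitations. Computation is treated in Appendix A and proofs are in Appendix B.

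\subsection*{Notation}
We write $A^\dagger$ for the conjugate transpose, $\|A\|$ for the operator or Euclidean norm, and $\|A\|_F$ for the Frobenius norm. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The coordinate vectors are $\be_i$, and $\avg_k=K^{-1}\sum_{k=1}^K$. A real or complex random array is called \emph{dominated Gaussian} if its real coordinates are jointly Gaussian, centered, and have covariance $\preceq I$. It is \emph{standard} if the covariance equals $I$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

\section{Sparse Principal Components with a Common Support}

\subsection{Principal Components in Frequency Domain}

Let $\{X(t)\}$ be a centered stationary series in $\mathbb R^p$ with
\[
\E X(t+h)X(t)^\dagger=\int_0^1 f(\omega)e^{2\pi\mathrm ih\omega}\,d\omega .
\]
Let $\lambda_1(\omega)\ge\dots\ge\lambda_p(\omega)$ be the eigenvalues of $f(\omega)$. A \emph{principal projection} $\Pi(\omega)$ is a rank-$d$ orthogonal projection that maximizes $\tr\{f(\omega)\Pi\}$. The maximum is $h(\omega)=\sum_{j\le d}\lambda_j(\omega)$. Compressing with other rank-$d$ projections $\hat\Pi(\omega)$ increases the mean squared reconstruction error by $\int_0^1\{h-\tr(f\hat\Pi)\}$. We also use the subspace distance $\cD(\omega)=\|\hat\Pi(\omega)-\Pi(\omega)\|_F$.

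\subsection{Sparsity and Frequency Localization}

A projection is \emph{supported on} $S$ if it vanishes outside $S\times S$. Throughout, $1\le d<s\le p$. Following Namdari et al.\ (2024), we allow the analyst to keep only a fraction $\eta\in(0,1]$ of the frequencies. If $\hat\Omega_\eta$ is the retained set, the loss is
\[
\cR_\eta=\sup_{|\Omega|=\eta}\int_\Omega h(\omega)\,d\omega-\int_{\hat\Omega_\eta}\tr\{f(\omega)\hat\Pi(\omega)\}\,d\omega .
\]
In particular, $\cR_1$ is the excess reconstruction error.

\subsection{Optimization Problem}

Divide $[0,1)$ into the $K$ bands $[(k-1)/K,k/K)$ and put $m=\lfloor n/K\rfloor$. After dropping fewer than $K$ observations, we take $n=mK$. Let
\[
Y(\omega)=n^{-1/2}\sum_{t=1}^nX(t)e^{-2\pi\mathrm i\omega t}.
\]
Let $Y_k$ be the $p\times m$ matrix whose columns are the vectors $Y(\ell/n)$ with $\ell/n$ in band $k$, and set $\hat f_k=Y_kY_k^\dagger/m$. Encode a support by a point of
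\[
\mathcal W=\Big\{w\in\{0,1\}^p:\sum_iw_i=s\Big\},\qquad W=\diag(w).
\]
The empirical problem is to
\begin{equation}\label{eq:exact}
\text{maximize }\avg_k\tr(\hat f_k\Pi_k)\quad\text{over }w\in\mathcal W,\quad 0\preceq\Pi_k\preceq W,\quad\tr\Pi_k=d .
\end{equation}
It is convex in $\Pi_1,\dots,\Pi_K$. All of the nonconvexity is in the one vector $w$ that the bands share.

\section{Estimation Procedure}

\subsection{Relaxation of the Support}

Fix an integer $q\ge1$. Let $\cP_r$ be the space of complex functions on $\mathcal W$ that agree with a polynomial of degree at most $r$. Identities such as $W^2=W$ and $\tr W=s$ hold in these spaces.

The variables of the relaxation are a linear functional $\pE$ on $\cP_{4q}$ and linear functionals $\Lambda_1,\dots,\Lambda_K$ on $\cP_{4q}^{p\times p}$. We maximize $\avg_k\Lambda_k(\hat f_k)$ subject to the following constraints, for every $k$:
\begin{enumerate}
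\item[(C1)] $\pE1=1$ and $\Lambda_k(I)=d$;
\item[(C2)] $\Lambda_k(G)=0$ whenever $WGW$ vanishes on $\mathcal W$;
\item[(C3)] $0\le\Lambda_k(aa^\dagger)\le\pE\|a\|^2$ for every vector $a\in\cP_{2q}^p$.
\end{enumerate}
Every feasible point of \eqref{eq:exact} gives a feasible point here, through $\pE g=g(w)$ and $\Lambda_k(G)=\tr\{\Pi_kG(w)\}$. Conversely, a feasible $\Lambda_k$ defines a matrix $H_k$ by $\tr(H_kG)=\Lambda_k(G)$ for constant $G$. This matrix satisfies $0\preceq H_k\preceq I$ and $\tr H_k=d$.

\subsection{The Pooled Fantope Algorithm}

\begin{enumerate}
\item Find a point satisfying (C1)--(C3) whose objective is within $1/m$ of the maximum.
\item For each $k$, draw a rank-$d$ projection $\hat\Pi_k$ with conditional mean $H_k$, and put $\hat h_k=\tr(\hat f_kH_k)$.
\item On band $k$ set $\hat\Pi(\omega)=\hat\Pi_k$ and $\hat h(\omega)=\hat h_k$. Let $\hat\Omega_\eta$ be a set of measure $\eta$ on which $\hat h$ is largest.
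\end{enumerate}
The last step is the frequency selection rule of Namdari et al.\ (2024). Appendix A shows that the algorithm runs in time $(np^q)^{O(1)}$.

\section{Theoretical Analysis}

\subsection{Model Assumptions}

Let $\cM(d,s,L)$ be the class of series that satisfy the following conditions.

\begin{assumption}
The series is centered, stationary and Gaussian, and $0\preceq f(\omega)\preceq I$ for all $\omega$.
\end{assumption}

\begin{assumption}
There is a set $S$ of $s$ channels such that, for every $\omega$, some principal projection of $f(\omega)$ is supported on $S$.
\end{assumption}

\begin{assumption}
For all $\omega$ and $\omega'$, $\|f(\omega)-f(\omega')\|\le L|\omega-\omega'|$, where $L\ge1$.
\end{assumption}

Let $\cM_\delta(d,s,L)$ be the subclass with $\lambda_d(\omega)-\lambda_{d+1}(\omega)\ge\delta>0$ for all $\omega$. The bound in Assumption 1 fixes the scale. The constant $L$ measures memory: by Bernstein's inequality, a moving average of order $M$ with $f\preceq I$ satisfies Assumption 3 with $L=2\pi M$. The remaining eigenvectors may be dense and may vary with frequency.

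\subsection{Upper Bounds}

The error is governed by
\begin{equation}\label{eq:rho}
\rho=\frac{s^{1+1/q}}{m}+\frac{q\,s^2\log p}{m\,K^{1/(2q)}} .
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that $q\le s\le m$ and $q\log(np)\le m$. The pooled Fantope estimator satisfies the following bounds.
\begin{itemize}
\item[(I)] On $\cM(d,s,L)$,
\[
\E\sup_{0<\eta\le1}\cR_\eta\le Cd\Big(\sqrt\rho+\frac LK\Big).
\]
\item[(II)] On $\cM_\delta(d,s,L)$,
\[
\E\int_0^1\cD^2(\omega)\,d\omega\le\frac{Cd}{\delta^2}\Big\{\frac sm\Big(1+\frac{\log p}{\sqrt K}\Big)+\frac{L^2}{K^2}\Big\}+\Big(\frac{C\rho}{\delta^2}\Big)^q .
\]
\end{itemize}
\end{theorem}

To see where \eqref{eq:rho} comes from, let $E_k=\hat f_k-\E\hat f_k$. The relaxation can be misled only if $WE_kW$ appears large in many bands, and this is controlled by the polynomial $\avg_k\tr(WE_kW)^{2q}$. Its mean is of order $s(s/m)^q$. Each of its coefficients is an average over bands, so its fluctuation is smaller by a factor $\sqrt K$ than in one band. The residual spectrum does not have to average out, since no projection can capture more of $f(\omega)$ than $\Pi(\omega)$ does.

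The estimate is not exactly sparse, but under an eigengap it identifies the important channels. Let $a_i^2=\int\Pi_{ii}$ and $\hat a_i^2=\int\hat\Pi_{ii}$, and let $\hat S$ index the $s$ largest $\hat a_i$. These quantities are norms of rows, so $\|a-\hat a\|^2\le\int\cD^2$. The restriction of $\hat a$ to $\hat S$ is at least as close to $\hat a$ as the $s$-sparse vector $a$ is. Hence $\sum_{i\notin\hat S}a_i^2\le4\int\cD^2$.

Theorem \ref{thm:upper} follows from a statement that uses no ordering of the bands.

\begin{proposition}\label{prop:blocks}
Let $(Y_1,\dots,Y_K)$ be dominated Gaussian, with $Y_k\in\mathbb C^{p\times m}$, and let $\hat f_k=Y_kY_k^\dagger/m$. Let $f_k$ be Hermitian matrices with $\|\E\hat f_k-f_k\|\le b$ that have principal projections $\Pi_k$ supported on one set $S$ of size $s$. Suppose that $q\le s\le m$ and $q\log p\le m$. Then Steps 1 and 2 give
\[
\E\avg_k\Big[\tr\{f_k(\Pi_k-\hat\Pi_k)\}+|\hat h_k-\tr(f_k\Pi_k)|\Big]\le Cd(\sqrt\rho+b).
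\]
If every $f_k$ has eigengap at least $\delta\in(0,1]$, then $\E\avg_k\|\hat\Pi_k-\Pi_k\|_F^2$ obeys the bound of Theorem \ref{thm:upper}(II), with $b$ in place of $L/K$.
\end{proposition}

With $b=0$, this covers $K$ independent Gaussian samples with different covariance matrices $f_k\preceq I$. It also covers independent subjects whose spectra share a support: $K$ is then the number of subjects times the number of bands.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(I)] If $s\ge2d$, then every estimator satisfies
\[
\sup_{\cM_{1/8}(d,s,L)}\E\int_0^1\cD^2(\omega)\,d\omega\ge c\min\{1,(sL/n)^{2/3}\}.
\]
The same bound holds for $\E\cR_1$.
\item[(II)] Let $d=1$, and fix $A>0$ and $\epsilon\in(0,1)$. Let $s\to\infty$ with
\[
p\ge s^2,\qquad 8\le L\le s^A,\qquad n\le s^{2-\epsilon}L^{3/4}.
\]
There are priors $\pi_0$ and $\pi_1$ on spectral densities, with $\pi_1$ supported on $\cM_{1/8}(1,s,L)$, that have the following properties. Let $\mathbb P_i$ be the law of two Gaussian realizations of length $n$ that are independent given $f\sim\pi_i$.
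\begin{itemize}
\item[(a)] For large $s$, every real polynomial $F$ of the data of degree at most $s^{\epsilon/8}$ satisfies
\[
|\E_1F-\E_0F|\le Cs^{-\epsilon/4}\sqrt{\mathrm{Var}_0F}.
\]
\item[(b)] Any estimator with $\sup_{\cM_{1/8}(1,s,L)}\E\cR_1\to0$ yields a test of $\mathbb P_0$ against $\mathbb P_1$ whose two error probabilities tend to zero. The test uses a Fourier transform and the values of the estimator at $n$ frequencies.
\end{itemize}
\end{itemize}
\end{theorem}

Part (I) is a standard calculation, included as a benchmark. The prior in Part (II) has a continuous principal subspace, a common support and a fixed eigengap. Its residual spectrum is built so that the first three moments of $f$ carry no trace of the support. The support first shows at order four, which is also the order that the estimator uses when $q=2$. This is why both bounds contain the fourth root of $L$.

Failure of low-degree polynomials is a widely used indication of computational hardness (Wein, 2025). It does not imply hardness in general (Jia and Vijayaraghavan, 2026; Mao, 2026), and we do not claim a lower bound for all polynomial-time estimators.

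\section{Tuning Parameter Selection}

We treat $d$, $s$ and $L$ as known. The number of bands controls the bias, and $q$ balances the two terms of \eqref{eq:rho}.

\begin{corollary}\label{cor:size}
Fix $d$ and $\varepsilon>0$. There are constants $C_1$ and $C_2$, depending only on $d$ and $\varepsilon$, with the following property. If $K=\lceil C_1L\rceil$, $q\le s$ and
\[
n\ge C_2\big\{s^{1+1/q}L+q\,s^2L^{1-1/(2q)}\log p+qL\log(np)\big\},
\]
then $\E\sup_\eta\cR_\eta\le\varepsilon$ on $\cM(d,s,L)$. In particular, lengths of the following orders suffice:
\begin{itemize}
\item[(i)] $s^2L^{3/4}\log(np)$, if $L\le s^2$ and $q=2$;
\item[(ii)] $s^{1+1/q}L\log(np)$, if $q$ is fixed and $L\ge s^{2q-2}$;
\item[(iii)] $sL$, if $q=\lceil\log s\rceil$, $L\ge p^{6q}$ and $s\ge q\log(np)$.
\end{itemize}
In all three cases the running time is polynomial in $n$ and $p$.
\end{corollary}

Case (i) matches the exponents in Theorem \ref{thm:lower}(II). Case (iii) needs very long memory, and there the gap to Theorem \ref{thm:lower}(I) is only a constant. Under an eigengap, a finer partition also gives the optimal rate.

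\begin{corollary}\label{cor:rate}
Fix $d$, $\delta\in(0,1/8]$ and $q\ge2$, and let $s\ge\max(q,2d)$. For a constant $C_3=C_3(d,\delta,q)$, suppose that
\[
L\ge(s\log p)^{2q},\qquad n\ge C_3\,s^{1+2/(q-1)}L\log^2(np).
\]
Then $K=\lceil(nL^2/s)^{1/3}\rceil$ gives $\E\int\cD^2\le C_3(sL/n)^{2/3}$ on $\cM_\delta(d,s,L)$. This is the minimax rate on that class.
\end{corollary}

\section{Discussion}

A common support is usually assumed because it makes components easier to interpret. The results above show that it is also a computational resource. With enough bands, it brings polynomial-time estimation within an arbitrarily small power of $s$ of the statistical limit, for an arbitrary bounded residual spectrum.

Several limitations remain. The semidefinite program is too large for practical use even at $q=2$, and we report no numerical results. The proofs use Gaussianity, the tuning is not adaptive, and the losses are integrated over frequency. For $L>s^2$ the exact polynomial-time threshold is open. Theorem \ref{thm:lower}(II) indicates that some gap persists while $L$ is polynomially smaller than $s^4$, but we do not know whether a fixed polynomial number of bands can close it entirely. It would also be valuable to replace the low-degree bound by a reduction from a standard hard problem.

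\appendix
\begin{center}{\large\bf APPENDICES}\end{center}

\section{Algorithms}

\subsection{The Semidefinite Program}

Let $\E_u$ denote the uniform average over $\mathcal W$. A product of $j\le s$ distinct coordinates has mean $\prod_{i<j}(s-i)/(p-i)$, and longer products vanish. The forms $\E_u|g|^2$ and $\E_u\|WGW\|_F^2$ therefore have explicit rational matrices on monomials. Gaussian elimination gives bases of the spaces $\cP_r$ and of the subspace in (C2). Constraint (C3) consists of two linear matrix inequalities of size $p^{O(q)}$.

The feasible set is bounded. Indeed, if $g$ is a monomial of degree at most $2q$, then $g$ and $1-g$ are their own squares, so $0\le\pE g^2\le1$. The Cauchy--Schwarz inequality then bounds by one the values of $\pE$ on all monomials, and the values of $\Lambda_k$ on monomials times $\be_i\be_j^\dagger$.

Consider the point $\pE=\E_u$, $\Lambda_k(G)=(d/s)\E_u\tr(WG)$. The upper inequality in (C3) is strict there for $a\ne0$, since $d<s$. The lower inequality is strict unless $Wa=0$. By (C2), such vectors lie in the kernel of the form $(a,a')\mapsto\Lambda_k(aa'^\dagger)$ at every point, so they can be factored out. We thus have a strictly feasible rational point of polynomial bit length. The ellipsoid method (Gr\"otschel et al., 1988) carries out Step 1 in time $(np^q)^{O(1)}$, with the data read to polynomially many bits.

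\subsection{Rounding}

Write $H_k=\sum_j\mu_ju_ju_j^\dagger$ with orthonormal $u_j$, $0\le\mu_j\le1$ and $\sum_j\mu_j=d$. Split $[0,d)$ into consecutive half-open intervals of lengths $\mu_j$. Draw $U$ uniformly from $[0,1)$, and select $j$ if its interval contains one of $U,U+1,\dots,U+d-1$. Exactly $d$ indices are selected, and $j$ is selected with probability $\mu_j$ (Madow, 1949). Let $\hat\Pi_k$ be the sum of the selected $u_ju_j^\dagger$.

\section{Proofs}

A \emph{pseudo-expectation} is a linear functional $\pE$ on $\cP_{4q}$ with $\pE1=1$ and $\pE|g|^2\ge0$ for $g\in\cP_{2q}$. Every feasible $\pE$ is one. Summing (C3) over columns and applying the Cauchy--Schwarz inequality gives, for $G,G'\in\cP_{2q}^{p\times p}$,
\begin{equation}\label{eq:cs}
0\le\Lambda_k(GG^\dagger)\le\pE\|G\|_F^2,\qquad|\Lambda_k(GG'^\dagger)|^2\le\Lambda_k(GG^\dagger)\Lambda_k(G'G'^\dagger).
\end{equation}
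Let $v_i=1$ for $i\in S$ and $v_i=w_i$ otherwise, and put $V=\diag(v)$. Then $V^2=V$ and $WV=W$. With $E_k=\hat f_k-\E\hat f_k$, define
\[
\Phi=\sup_{\pE}\ \avg_k\pE\tr(VE_kV)^{2q},
\]
where the supremum is over all pseudo-expectations. The lemmas used in Section B.1 are proved in Section B.2. The standard facts (G1)--(G4) are listed in Section B.3.

\subsection{Proof of the Main Results}

\subsubsection{Proof of Proposition \ref{prop:blocks}}

Both losses are affine in the rank-$d$ projection $\hat\Pi_k$, whose conditional mean is $H_k$. Let $B_k=\E\hat f_k-f_k$. The projections $\Pi_k$ are feasible, so
\begin{equation}\label{eq:basic}
\avg_k\tr\{f_k(\Pi_k-H_k)\}\le\avg_k\tr\{(E_k+B_k)(H_k-\Pi_k)\}+1/m .
\end{equation}

\emph{Without an eigengap.} Lemma \ref{lem:moment} with $Q=I$ gives, for every $t>0$,
\[
\avg_k|\tr(E_kH_k)|\le td+t^{1-2q}\Phi .
\]
The same holds with $\Pi_k$ in place of $H_k$. By Lemma \ref{lem:phi}, $\E\Phi\le(C\rho)^q$. With $t=\sqrt{C\rho}$, the right side has mean at most $2dt$. Each of $|\tr(B_kH_k)|$ and $|\tr(B_k\Pi_k)|$ is at most $db$, and $1/m\le\sqrt\rho$. The first claim now follows from \eqref{eq:basic} and
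\[
|\hat h_k-\tr(f_k\Pi_k)|\le|\tr\{(E_k+B_k)H_k\}|+\tr\{f_k(\Pi_k-H_k)\}.
\]

\emph{With an eigengap.} Drop the index $k$. Put $Q=I-\Pi$ and $\Delta=\tr(QH)\le d$. The conditional mean of $\|\hat\Pi-\Pi\|_F^2$ is $2\Delta$. We have
\begin{equation}\label{eq:split}
H-\Pi=-\Pi(I-H)\Pi+\Pi HQ+QH\Pi+QHQ .
\end{equation}
Both $\Pi(I-H)\Pi$ and $QHQ$ lie between $0$ and $I$ and have trace $\Delta$. Also $\|QH\Pi\|_F^2\le\tr(QH^2Q)\le\Delta$, and $QH\Pi$ has rank at most $d$. Since $f$ commutes with $\Pi$, it follows that
\begin{equation}\label{eq:curv}
\tr\{f(\Pi-H)\}\ge\delta\Delta,\qquad|\tr\{B(H-\Pi)\}|\le4b\sqrt{d\Delta}.
\end{equation}
The first inequality is the curvature bound of Vu et al.\ (2013).

We next pair $E$ with each term of \eqref{eq:split}. Because $V\Pi=\Pi$, the projection $Q$ commutes with $V$. Let
\[
\psi=\pE\|VE\Pi\|_F^2=\sum_i\pE[v_i]\,\|\be_i^\dagger E\Pi\|^2 .
\]
The weights $\pE[v_i]$ are nonnegative, equal one on $S$, and sum to at most $2s$. The first term of \eqref{eq:split} therefore contributes at most $\|\Pi E\Pi\|_F\sqrt\Delta\le\sqrt{\psi\Delta}$. For the cross terms, $WQ(I-V)=0$, so (C2) and \eqref{eq:cs} give
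\[
|\tr(E\Pi HQ)|=|\Lambda(QE\Pi)|=|\Lambda(Q\cdot VE\Pi)|\le\sqrt{\Delta\psi}.
\]
For the last term, Lemma \ref{lem:moment} with $t=\delta/2$ gives
\[
|\tr(QEQH)|\le\tfrac\delta2\Delta+(\delta/2)^{1-2q}\,\pE\tr(VQEQV)^{2q}.
\]

Now average over $k$. Let $\bar\Delta=\avg_k\Delta_k$ and $\Psi=\max_i\avg_k\|\be_i^\dagger E_k\Pi_k\|^2$. The same $\pE$ serves all bands, so $\avg_k\psi_k\le2s\Psi$. Let $\Phi'$ be defined like $\Phi$ from the blocks $Q_kY_k$, which are again dominated Gaussian. Then \eqref{eq:basic} yields
\[
\tfrac\delta2\bar\Delta\le\big(3\sqrt{2s\Psi}+4b\sqrt d\big)\sqrt{\bar\Delta}+(\delta/2)^{1-2q}\Phi'+1/m,
\]
and hence
\[
\bar\Delta\le\frac{C(s\Psi+db^2)}{\delta^2}+2\Big(\frac2\delta\Big)^{2q}\Phi'+\frac4{m\delta}.
\]
Lemma \ref{lem:phi} gives $\E\Phi'\le(C\rho)^q$. Finally, write $\Pi_k=\sum_{a\le d}u_{ka}u_{ka}^\dagger$. Then $\Psi\le\sum_a\max_i\avg_k|\be_i^\dagger E_ku_{ka}|^2$. Lemma \ref{lem:conc}, with $j=2$ and $r=3\log p$, gives
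\[
\E\Psi\le\frac{Cd}m\Big(1+\frac{\log p}{\sqrt K}\Big).
\]
This proves the second claim. \qed

\subsubsection{Proof of Theorem \ref{thm:upper} and the Corollaries}

By Parseval's identity and $f\preceq I$, the array $(X(1),\dots,X(n))$ is dominated Gaussian. The discrete Fourier transform is an isometry, so $(Y_1,\dots,Y_K)$ is dominated Gaussian too. No independence between bands is needed.

The matrix $\E Y(\omega)Y(\omega)^\dagger$ is the convolution of $f$ with the Fej\'er kernel. That kernel is a probability density bounded by $\min\{n,(4nx^2)^{-1}\}$ on $|x|\le1/2$. Therefore
\begin{equation}\label{eq:fejer}
\|\E Y(\omega)Y(\omega)^\dagger-f(\omega)\|\le CL\log(n)/n .
\end{equation}
Since $m\ge\log n$, we get $\|\E\hat f_k-f(\omega)\|\le CL/K$ throughout band $k$.

For each $u\in[0,1)$, apply Proposition \ref{prop:blocks} with $f_k=f\{(k-1+u)/K\}$, and integrate over $u$. This proves Part (II), and bounds the mean of $\cR_1+\int|\hat h-h|$ by the right side of Part (I). If $|\Omega|=\eta$, then $\int_\Omega\hat h\le\int_{\hat\Omega_\eta}\hat h$, so $\int_\Omega h-\int_{\hat\Omega_\eta}h\le\int|\hat h-h|$. Thus $\cR_\eta\le\cR_1+\int|\hat h-h|$ for all $\eta$, which proves Part (I).

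Corollary \ref{cor:size} follows by substitution. In case (i), $s^{3/2}L\le s^2L^{3/4}$. In case (ii), $s^2L^{-1/(2q)}\le s^{1+1/q}$. In case (iii), $s^{1/q}\le e$, $qs\log p\le p^3\le L^{1/(2q)}$, and $p^q\le n$.

In Corollary \ref{cor:rate} we have $K\ge L$, and both $s/m$ and $L^2/K^2$ are of order $(sL/n)^{2/3}$. For large $C_3$, the conditions of Theorem \ref{thm:upper} hold and $(m/s)^{q-1}\ge s$. Consequently $\rho^q$ is at most a constant depending on $q$ times
\[
(s/m)^q\big\{s+(s\log p)^q/\sqrt K\big\}\le2s/m .
\]
Also $\log p\le\sqrt K$. Theorem \ref{thm:upper}(II) gives the upper bound, and Theorem \ref{thm:lower}(I) gives the lower bound. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}, Part (I)}

Let $J=\lceil\max\{L,(nL^2/s)^{1/3}\}\rceil$ and $\theta=c_0L/J$, where $c_0$ is a small constant. For $1\le k\le J$, let $\tau_k$ be the tent function of height one on $[(k-1)/(2J),k/(2J)]$, extended to be even and periodic. Let $x_k$ have entries $\pm(s-d)^{-1/2}$ in coordinates $d+1,\dots,s$, and zeros elsewhere. Let $u(\omega)$ be the unit vector proportional to $\be_1+\theta\sum_k\tau_k(\omega)x_k$. Set
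\[
\Pi=uu^\dagger+\sum_{j=2}^d\be_j\be_j^\dagger,\qquad f=\tfrac12I+\tfrac14\Pi .
\]
The Lipschitz constant is at most $2J\theta\le L$, so $f\in\cM_{1/8}(d,s,L)$.

Suppose that $f'$ is obtained by changing the sign of $x_{k,i}$. Both covariance matrices of the data lie between $I/2$ and $I$. The Kullback--Leibler divergence is thus at most a constant times their squared Frobenius distance. By Parseval's identity, it is at most
\[
Cn\int\|f-f'\|_F^2\le\frac{Cn\theta^2}{sJ}\le Cc_0^2 .
\]
On the support of $\tau_k$, the entry $\Pi_{1i}$ depends on the signs only through $x_{k,i}$. Its two versions are at squared $L^2$ distance at least $c\theta^2/(sJ)$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2), applied to the $(s-d)J$ signs, gives risk at least $c\theta^2$. This is the stated bound. The claim for $\cR_1$ follows from \eqref{eq:curv} with $H=\hat\Pi$. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}, Part (II)}\label{sec:hard}

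\emph{The spectra.} Put $s_0=\lfloor s/4\rfloor$, $p_0=\lfloor s_0^2/1000\rfloor$ and $J=\lfloor L/8\rfloor$. Fix four disjoint groups $A_0,A_1,A_0',A_1'$ of $p_0$ channels each. For $0\le k\le J$ and $\omega\in[0,1/2]$, let
\[
\phi_k(\omega)=\cos\{\tfrac\pi2(2J\omega-k)\}\,\mathbf 1\{|2J\omega-k|\le1\},
\]
and extend $\phi_k$ to be even and periodic. Then $\sum_k\phi_k^2=1$. At any frequency, the nonzero $\phi_k$ have at most two indices, and these are consecutive.

For $|k-l|\le1$, let $G^{kl}$ be a real $p\times p$ matrix that vanishes outside $A_{k\bmod2}\times A'_{l\bmod2}$. Index the free entries by $e=(k,l,i,j)$ and collect them in a vector $G$. Define
\[
B(\omega)=\frac1{s_0}\sum_{|k-l|\le1}\phi_k(\omega)\phi_l(\omega)G^{kl},\qquad f_G=\tfrac12I+\tfrac14(B+B^\dagger).
\]

\emph{The priors.} Under $\nu_0$, the entries of $G$ are independent standard normal variables, and we write $N^{kl}=G^{kl}$.

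Under $\nu_1$, choose $s_0$ channels uniformly from each group, independently, and let $S$ be their union. Let $x_k$ have independent uniform signs on $S\cap A_{k\bmod2}$ and zeros elsewhere. Define $y_l$ in the same way on $S\cap A'_{l\bmod2}$. All of these sign vectors are independent given $S$. Put
\[
G^{kl}=x_ky_l^\dagger+N^{kl}.
\]
Given the signs, the $N^{kl}$ are independent centered Gaussian matrices made of the following independent pieces.
\begin{itemize}
\item Entries whose row and column are both in $S$ are zero.
\item In a column outside $S$, the $s_0$ entries with rows in $S$ have covariance $(s_0I-x_kx_k^\dagger)/(s_0-1)$.
\item In a row outside $S$, the $s_0$ entries with columns in $S$ have covariance $(s_0I-y_ly_l^\dagger)/(s_0-1)$.
\item All other free entries are standard normal.
\end{itemize}
In these covariances, $x_k$ and $y_l$ are restricted to their supports. By construction, $x_k^\dagger N^{kl}=0$ and $N^{kl}y_l=0$.

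Call a draw \emph{good} if $\|N^{kl}\|\le s_0/4$ for all $k$ and $l$. Each $N^{kl}/\sqrt2$ is conditionally dominated Gaussian, and $2\sqrt{2p_0}<s_0/8$. By (G2), a draw from either law is bad with probability at most $\beta=e^{-cs^2}$ when $s$ is large. Let $\pi_i$ be the law of $f_G$ under $\nu_i$, conditioned on a good draw.

For a good draw, $N(\omega)=s_0^{-1}\sum\phi_k\phi_lN^{kl}$ has norm at most $1/2$, because $\sum\phi_k\phi_l\le2$. Under $\pi_0$ this gives $\tfrac38I\preceq f_G\preceq\tfrac58I$. Under $\pi_1$, the vectors
\[
x(\omega)=s_0^{-1/2}\sum_k\phi_k(\omega)x_k,\qquad y(\omega)=s_0^{-1/2}\sum_l\phi_l(\omega)y_l
\]
have unit length, and $B=xy^\dagger+N$. Consecutive indices use disjoint groups, so $x^\dagger N=0$ and $Ny=0$. Thus $f_G$ has eigenvalues $3/4$ and $1/4$, with eigenvectors $(x\pm y)/\sqrt2$. Its other eigenvalues lie in $[3/8,5/8]$. At most four terms of $B$ are active at a time, $\|G^{kl}\|\le5s_0/4$, and $|(\phi_k\phi_l)'|\le2\pi J$. Hence $f_G$ is $8J$-Lipschitz, and $\pi_1$ is supported on $\cM_{1/8}(1,s,L)$.

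\emph{Proof of (a).} Write $\nu_i[\cdot]$ for expectation under $\nu_i$, and define
\[
R(z)=\sum_\alpha R_\alpha z^\alpha=e^{-\|z\|^2/2}\,\nu_1\big[e^{\langle z,G\rangle}\big].
\]
For every polynomial $g$,
\begin{equation}\label{eq:change}
\nu_1[g]=\nu_0[R(\partial)g].
\end{equation}
For monomials this follows by comparing Taylor coefficients in $\nu_1[e^{\langle z,G\rangle}]=R(z)\nu_0[e^{\langle z,G\rangle}]$, and it extends by linearity.

Let $D=\lfloor s^{\epsilon/8}\rfloor$, and normalize $F$ so that $\E_0F=0$ and $\E_0F^2=1$. The covariance of the data is affine in $G$. By Wick's formula, $g(G)=\E[F\mid G]$ agrees on good draws with a polynomial of degree at most $D/2$, which we also call $g$. Put $g_1=R(\partial)g-g$. Lemmas \ref{lem:coef} and \ref{lem:transfer} show that, on good draws,
\[
g_1(G)^2\le\E[F^2\mid G]\sum_{4\le r\le D/2}\Big(\frac{4Dn}{s_0^2J}\,CD^6J^{1/4}\Big)^r\le Cs^{-\epsilon/2}\,\E[F^2\mid G].
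\]
The last step holds for large $s$, because the base of the power is at most $CD^7n/(s^2L^{3/4})\le Cs^{-\epsilon/8}$.

It remains to account for the conditioning. For any polynomial $g_2$ of degree at most $D$, (G3) gives
\[
\nu_0[g_2^2\mathbf 1_{\rm bad}]\le3^D\sqrt\beta\,\nu_0[g_2^2]\le\tfrac12\nu_0[g_2^2].
\]
Therefore $\nu_0[g_2^2]\le2\nu_0[g_2^2\mid\text{good}]$. In particular, $\nu_0[g^2]\le2$ and $\nu_0[g_1^2]\le Cs^{-\epsilon/2}$. By \eqref{eq:change},
\[
|\nu_1[g]-\nu_0[g]|=|\nu_0[g_1]|\le Cs^{-\epsilon/4}.
\]
Applying \eqref{eq:change} to $g^2$, and then (G4), (G3) and Lemma \ref{lem:coef}, we obtain
\[
\nu_1[g^2]\le\Big(\sum_{|\alpha|\le D}\alpha!R_\alpha^2\Big)^{1/2}\nu_0[g^4]^{1/2}\le(CD^6J^{1/4})^D=e^{o(s^2)}.
\]
Conditioning on a good draw thus changes $\nu_i[g]$ by at most $C(\beta\,\nu_i[g^2])^{1/2}\le e^{-cs^2}$. Since $\E_iF=\nu_i[g\mid\text{good}]$, this proves (a).

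\emph{Proof of (b).} By Part (I), the hypothesis forces $n/(sL)\to\infty$. As $n$ is polynomial in $s$, we get $L\log(n)/n\to0$.

Compute $\hat\Pi$ from the first realization. Draw $U$ uniformly from $[0,1)$ and put $\omega_\ell=(\ell+U)/n$. With $Y'$ the Fourier transform of the second realization, let
\[
T=\frac1n\sum_{\ell=0}^{n-1}\|\hat\Pi(\omega_\ell)Y'(\omega_\ell)\|^2 .
\]
Given $f$, $\hat\Pi$ and $U$, the variable $nT$ is the squared norm of a dominated Gaussian vector in at most $2n$ real dimensions. So the conditional variance of $T$ is at most $4/n$.

Under $\mathbb P_0$ the conditional mean is at most $5/8$. Under $\mathbb P_1$, by \eqref{eq:fejer}, it equals $3/4-Z+o(1)$, where
\[
Z=\frac1n\sum_\ell\big[h(\omega_\ell)-\tr\{f(\omega_\ell)\hat\Pi(\omega_\ell)\}\big]\ge0,\qquad\E_1Z=\E_1\cR_1\to0 .
\]
The test that rejects when $T>11/16$ therefore has vanishing error probabilities. \qed

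\subsection{Preliminary Lemmas}

Lemmas \ref{lem:moment}--\ref{lem:phi} assume the setting of Proposition \ref{prop:blocks}. Lemmas \ref{lem:coef} and \ref{lem:transfer} assume that of Section \ref{sec:hard}.

\begin{lemma}\label{lem:moment}
Let $Q$ be a constant orthogonal projection that commutes with $V$ for every $w$. Let $N=QNQ$ be a constant Hermitian matrix. Every feasible point satisfies, for all $t>0$,
\[
|\tr(NH_k)|\le t\tr(QH_k)+t^{1-2q}\,\pE\tr(VNV)^{2q}.
\]
\end{lemma}

\begin{proof}
Let $G=VNV$. Then $G=QGQ$, and $\Lambda_k(G)=\tr(NH_k)$ by (C2). For $1\le j\le q$, the matrix $G^j=V(NV)^j$ has entries in $\cP_{q+1}\subset\cP_{2q}$.

The polynomial $t+t^{1-2q}x^{2q}\pm x$ is nonnegative on the real line. It therefore equals $|\chi(x)|^2$ for a complex polynomial $\chi$ of degree $q$. Hence
\[
\{Q\chi(G)\}\{Q\chi(G)\}^\dagger=tQ+t^{1-2q}G^{2q}\pm G .
\]
By \eqref{eq:cs}, $\Lambda_k$ is nonnegative on this matrix, and $\Lambda_k(G^{2q})\le\pE\|G^q\|_F^2=\pE\tr G^{2q}$.
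\end{proof}

\begin{lemma}\label{lem:compare}
Let $U$ and $U'$ be independent standard complex $p\times m$ matrices, and let $N_p=(UU'^\dagger+U'U^\dagger)/m$. Then $\E\varphi(E_k)\le\E\varphi(N_p)$ for every convex function $\varphi$ of polynomial growth on Hermitian matrices.
\end{lemma}

\begin{proof}
Let $Y_k'$ be an independent copy of $Y_k$. By Jensen's inequality,
\[
\E\varphi(E_k)\le\E\varphi\{(Y_kY_k^\dagger-Y_k'Y_k'^\dagger)/m\}.
\]
The matrices $Z_\pm=(Y_k\pm Y_k')/\sqrt2$ are independent copies of $Y_k$, and
\[
Y_kY_k^\dagger-Y_k'Y_k'^\dagger=Z_+Z_-^\dagger+Z_-Z_+^\dagger .
\]
The right side is real-linear in each of $Z_+$ and $Z_-$. Each of them can be made standard by adding an independent centered Gaussian matrix. By Jensen's inequality again, doing so can only increase the expectation.
\end{proof}

\begin{lemma}\label{lem:conc}
For unit vectors $a,a'$ and $2\le r\le6m$, we have $\|a^\dagger E_ka'\|_{L^r}\le C\sqrt{r/m}$. Moreover, let $T=\avg_k\prod_{t=1}^ja_{kt}^\dagger E_ka_{kt}'$, where all the vectors are deterministic unit vectors. If $r\ge2$ and $jr\le6m$, then
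\[
\|T-\E T\|_{L^r}\le(Cjr/m)^{j/2}K^{-1/2}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:compare}, the first norm is at most $(2/m)\|a^\dagger UU'^\dagger a'\|_{L^r}$. Conditioning on $U'$ and using (G2) bounds it by $C\sqrt r(\sqrt m+\sqrt r)/m$.

The gradient of $a^\dagger E_ka'$ in the real coordinates of $Y_k$ has norm at most $C(\|Y_k^\dagger a\|+\|Y_k^\dagger a'\|)/m$. By (G2), its $L^{jr}$ norm is at most $C/\sqrt m$. Let $T_k$ be the $k$th product. The product rule and H\"older's inequality give
\[
\big\|\,\|\nabla T_k\|\,\big\|_{L^r}\le j\,(C\sqrt{jr/m})^{j-1}\,C/\sqrt m .
\]
Different $T_k$ are functions of different coordinates, so $\|\nabla T\|^2=K^{-2}\sum_k\|\nabla T_k\|^2$. Apply the triangle inequality in $L^{r/2}$, and then (G1).
\end{proof}

\begin{lemma}\label{lem:phi}
We have $\E\Phi\le(C\rho)^q$.
\end{lemma}

\begin{proof}
\emph{Step 1: separating the mean.} For a tuple $\mathbf i=(i_1,\dots,i_j)$ with $j\le2q$, write $v_{\mathbf i}=\prod_tv_{i_t}$. Every monomial of degree at most $2q$ is its own square, so it has nonnegative pseudo-expectation. The difference $\prod_t(w_{i_t}+\mathbf 1\{i_t\in S\})-v_{\mathbf i}$ is a sum of such monomials. Therefore
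\begin{equation}\label{eq:mass}
\pE v_{\mathbf i}\ge0,\qquad\sum_{\mathbf i\in\{1,\dots,p\}^j}\pE v_{\mathbf i}\le(2s)^j .
\end{equation}
For $j=2q$, let $T_{\mathbf i}=\avg_k\prod_t(E_k)_{i_ti_{t+1}}$, where $i_{2q+1}=i_1$. Then $\avg_k\tr(VE_kV)^{2q}=\sum_{\mathbf i}v_{\mathbf i}T_{\mathbf i}$. It follows that
\begin{equation}\label{eq:two}
\Phi\le\sup_{\pE}\avg_k\E\varphi(E_k)+(2s)^{2q}\max_{\mathbf i}|T_{\mathbf i}-\E T_{\mathbf i}|,\qquad\varphi(N)=\pE\tr(VNV)^{2q}.
\end{equation}
In the first term, $\pE$ is held fixed while the expectation is taken. For the second term, use Lemma \ref{lem:conc} with $r=3\log p$. The maximum over $p^{2q}$ tuples costs a factor $p^{2q/r}\le e^q$. So the second term has mean at most
\[
(Cqs^2\log p/m)^qK^{-1/2}.
\]

\emph{Step 2: $\varphi$ is convex.} For Hermitian $N$ and $N'$, put $G=VNV$ and $Z=VN'V$. The second derivative of $\tr(G+xZ)^{2q}$ at $x=0$ is $2q$ times
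\[
\sum_{j=0}^{2q-2}\tr(G^jZG^{2q-2-j}Z)=\|G^{q-1}Z\|_F^2+\frac12\sum_{a+b=q-2}\|G^a(GZ+ZG)G^b\|_F^2 .
\]
To check this identity, fix $w$, diagonalize $G$, and use
\[
\sum_{j=0}^{2q-2}x^jy^{2q-2-j}=\frac{x^{2q-2}+y^{2q-2}}2+\frac{(x+y)^2}2\sum_{a+b=q-2}x^{2a}y^{2b}.
\]
The sums over $a,b\ge0$ are empty when $q=1$. Since $V^2=V$, each matrix inside a norm has entries in $\cP_{q+1}$. The second derivative thus has nonnegative pseudo-expectation, so $\varphi$ is convex. Lemma \ref{lem:compare} now gives $\E\varphi(E_k)\le\E\varphi(N_p)$.

\emph{Step 3: the standard case.} The number $\E\prod_t(N_p)_{i_ti_{t+1}}$ depends only on which of the indices coincide. It is nonnegative, because every monomial in standard complex Gaussian variables and their conjugates has nonnegative mean. Let $c_j$ be the sum of these numbers over the coincidence patterns with $j$ distinct indices. By \eqref{eq:mass} and $2q\le2s$,
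\[
\E\varphi(N_p)\le\sum_{j\le2q}c_j(2s)^j\le\sum_{j\le2q}c_j\,4s(4s-1)\cdots(4s-j+1)=\E\tr N_{4s}^{2q}.
\]
Here $N_{4s}$ is defined as in Lemma \ref{lem:compare}, from $4s\times m$ matrices $U$ and $U'$.

Let the columns of $O$ be an orthonormal basis of the range of $U'^\dagger$. Then $\|UU'^\dagger\|\le\|UO\|\,\|U'\|$. Given $U'$, the matrix $UO$ is standard and has size at most $4s\times4s$. By (G2) and $q\le s\le m$,
\[
\E\tr N_{4s}^{2q}\le4s(Cs/m)^q .
\]
Substituting both bounds in \eqref{eq:two} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:coef}
For large $s$, we have $R_0=1$, $R_\alpha=0$ for $1\le|\alpha|\le3$, and
\[
\sum_{|\alpha|=r}\alpha!R_\alpha^2\le(Cr^6J^{1/4})^r\qquad(r\ge1).
\]
\end{lemma}

\begin{proof}
Regard $\alpha$ as a list of $r$ factors $e=(k,l,i,j)$.

\emph{Which coefficients vanish.} Given $S$, the law of $G$ under $\nu_1$ is symmetric. It has identity covariance, because each entry has variance one and the off-diagonal terms average to zero over the signs. It therefore has the same moments as $\nu_0$ up to order three. So the version of $R$ conditional on $S$ has no terms of degree one, two or three.

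Link two factors if they have the same $k$ or the same $l$, and call the connected components clusters. Given $S$, different clusters involve independent sign vectors and independent Gaussian pieces. The conditional coefficient of $z^\alpha$ is then a product over clusters. Hence $R_\alpha=0$ unless every cluster has at least four factors, in which case there are at most $r/4$ clusters.

\emph{The size of a coefficient.} Given $S$ and the signs, $G$ is Gaussian with some mean $\mu$ and covariance $\Gamma$. Thus
\[
R(z)=\nu_1\big[\exp\{\langle\mu,z\rangle+\tfrac12z^\dagger(\Gamma-I)z\}\big].
\]
It follows that $\alpha!R_\alpha$ is the mean of a sum over partitions of the list into singletons and pairs. There are at most $r^r$ such partitions. A singleton contributes an entry of $\mu$, and a pair contributes an entry of $\Gamma-I$.

A nonzero contribution is of one of two kinds. Either all its channels lie in $S$ and it has modulus one, or exactly one of its channels lies outside $S$ and it has modulus $1/(s_0-1)$. Each product is therefore at most $(s_0-1)^{-u}$ in modulus, where $u$ counts the distinct channels of $\alpha$ outside $S$.

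Let $v$ be the number of distinct channels of $\alpha$. Any $t$ given channels all lie in $S$ with probability at most $(s_0/p_0)^t$. Summing over the set of channels that lie in $S$, we obtain
\[
|\alpha!R_\alpha|\le r^r\Big(\frac{s_0}{p_0}+\frac1{s_0-1}\Big)^v\le r^r\Big(\frac C{\sqrt{p_0}}\Big)^v .
\]
As $v\le2r$, this gives $\alpha!R_\alpha^2\le(Cr^2)^rp_0^{-v}$.

\emph{Counting.} There are at most $r^r$ partitions of the list into clusters. Choosing one value of $k$ for each cluster costs at most $(J+1)^{r/4}$. Within a cluster all values of $k$ are within $2r$ of the chosen one, which leaves at most $15r$ choices of $(k,l)$ for each factor. The $2r$ channel positions have at most $(2r)^{2r}$ coincidence patterns, and a pattern with $v$ distinct channels has at most $(4p_0)^v$ labelings. The powers of $p_0$ cancel, and the product of the remaining bounds is at most $(Cr^6J^{1/4})^r$.
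\end{proof}

\begin{lemma}\label{lem:transfer}
Let $F$ be a polynomial of the data and $g(G)=\E[F\mid G]$. Let $\Theta(z)=\sum_\alpha\Theta_\alpha z^\alpha$ be a real polynomial of degree at most $D/2$. For every good draw,
\[
|\Theta(\partial)g(G)|^2\le\E[F^2\mid G]\sum_\alpha\alpha!\,\Theta_\alpha^2\Big(\frac{4Dn}{s_0^2J}\Big)^{|\alpha|}.
\]
\end{lemma}

\begin{proof}
Let $T_{kl}\succeq0$ be the $n\times n$ Toeplitz matrix with symbol $\phi_k\phi_l$. The two realizations have joint covariance $\tfrac12I+\sum_eG_e\Sigma_e$, where
\[
\Sigma_e=\frac1{4s_0}(\be_i\be_j^\dagger+\be_j\be_i^\dagger)\otimes T_{kl}\otimes I_2 .
\]
We have $\sum_{k,l}T_{kl}\preceq2I$ and $\tr T_{kl}\le2n/J$. The Gram matrix $\{\tr(\Sigma_e\Sigma_{e'})\}$ therefore has nonnegative entries and row sums at most $\gamma=n/(s_0^2J)$. Its operator norm is then at most $\gamma$.

Differentiating a Gaussian expectation with respect to its covariance gives
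\[
\Theta(\partial)g(G)=\E[\Xi(\partial)F\mid G],\qquad\Xi(\zeta)=\Theta\big((\tfrac12\zeta^\dagger\Sigma_e\zeta)_e\big).
\]
For a good draw, $f_G\succeq I/4$. So the data can be written as $Z'+Z/2$, with $Z$ standard and independent of $Z'$. Apply (G4) given $Z'$, and then average over $Z'$. This yields
\[
|\Theta(\partial)g(G)|^2\le\E[F^2\mid G]\,\|\Xi(2\,\cdot)\|_*^2 .
\]

Write the degree-$r$ part of $\Theta$ as $\langle\mathbf c,z^{\otimes r}\rangle$ with $\mathbf c$ symmetric, so that $r!\|\mathbf c\|_F^2=\sum_{|\alpha|=r}\alpha!\Theta_\alpha^2$. The degree-$2r$ part of $\Xi(2\,\cdot)$ is represented by the tensor
\[
2^r\sum_{e_1,\dots,e_r}\mathbf c_{e_1\dots e_r}\Sigma_{e_1}\otimes\dots\otimes\Sigma_{e_r},
\]
whose squared Frobenius norm is at most $(4\gamma)^r\|\mathbf c\|_F^2$. By (G4), this part contributes at most $(2r)!(4\gamma)^r\|\mathbf c\|_F^2$ to $\|\Xi(2\,\cdot)\|_*^2$. Finally, $(2r)!/r!\le D^r$ when $2r\le D$.
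\end{proof}

\subsection{Background Definitions and Lemmas}

\begin{itemize}
\item[(G1)] (Pisier, 1986.) If $Z$ is dominated Gaussian, $T$ is a polynomial in its real coordinates and $r\ge2$, then
\[
\|T(Z)-\E T(Z)\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla T(Z)\|\,\big\|_{L^r}.
\]
The dominated case follows from the standard one by the chain rule.

\item[(G2)] (Vershynin, 2018, Chapters 5 and 7.) A dominated Gaussian $a\times b$ matrix $N$ satisfies $\|\,\|N\|\,\|_{L^r}\le C(\sqrt a+\sqrt b+\sqrt r)$. If it is real, then
\[
\mathbb P(\|N\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}.
\]
In the dominated case, the mean is compared with the standard one by Jensen's inequality, and Gaussian concentration applies unchanged.

\item[(G3)] (Janson, 1997, Chapter 5.) A real polynomial $g$ of degree at most $D$ in Gaussian variables satisfies $\E g^4\le9^D(\E g^2)^2$.

\item[(G4)] For a real polynomial $\Xi(\zeta)=\sum_\alpha\Xi_\alpha\zeta^\alpha$, put $\|\Xi\|_*^2=\sum_\alpha\alpha!\,\Xi_\alpha^2$. If $Z$ is real and standard and $F$ is a polynomial, then
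\[
|\E\,\Xi(\partial)F(Z)|^2\le\|\Xi\|_*^2\,\E F(Z)^2 .
\]
Indeed, $\E\,\partial^\alpha F(Z)=\E\,\mathrm{He}_\alpha(Z)F(Z)$, and the Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal with squared norms $\alpha!$. If $\Xi(\zeta)=\langle\mathbf c,\zeta^{\otimes j}\rangle$, then $\|\Xi\|_*^2\le j!\|\mathbf c\|_F^2$, with equality when $\mathbf c$ is symmetric.
\end{itemize}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Banerjee, I. and Honorio, J. (2022). Meta sparse principal component analysis. arXiv:2208.08938.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. \emph{COLT}.

Brillinger, D. R. (2001). \emph{Time Series: Data Analysis and Theory}. SIAM.

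Diakonikolas, I., Kane, D. M., Karmalkar, S., Pensia, A. and Pittas, T. (2022). Robust sparse mean estimation via sum of squares. \emph{COLT}.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

d'Orsi, T., Kothari, P. K., Novikov, G. and Steurer, D. (2020). Sparse PCA: Algorithms, adversarial perturbations and certificates. \emph{FOCS}.

Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Henrion, D. and Lasserre, J. B. (2006). Convergent relaxations of polynomial matrix inequalities and static output feedback. \emph{IEEE Transactions on Automatic Control}, 51, 192--202.

Hopkins, S. B., Kothari, P. K., Potechin, A., Raghavendra, P., Schramm, T. and Steurer, D. (2017). The power of sum-of-squares for detecting hidden structures. \emph{FOCS}.

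Hopkins, S. B. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. \emph{STOC}.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{Journal of the American Statistical Association}, 104, 682--693.

Kothari, P. K., Steinhardt, J. and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. \emph{STOC}.

Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. \emph{SIAM Journal on Optimization}, 11, 796--817.

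Lu, J., Chen, Y., Zhu, X., Han, F. and Liu, H. (2016). Sparse principal component analysis in frequency domain for time series. Manuscript.

Ma, T. and Wigderson, A. (2015). Sum-of-squares lower bounds for sparse PCA. \emph{NeurIPS}.

Madow, W. G. (1949). On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20, 333--354.

Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

Namdari, J., Manatunga, A., Ferrarelli, F. and Krafty, R. T. (2024). Localized sparse principal component analysis of multivariate time series in the frequency domain. arXiv:2408.08177.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer.

Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2023). Is it easier to count communities than find them? \emph{ITCS}.

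Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 1833--1858.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. \emph{NeurIPS}.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Annals of Statistics}, 41, 2905--2947.

Wang, T., Berthet, Q. and Samworth, R. J. (2016). Statistical and computational trade-offs in estimation of sparse principal components. \emph{Annals of Statistics}, 44, 1896--1930.

Wang, Z., Lu, H. and Liu, H. (2014). Nonconvex statistical optimization: Minimax-optimal sparse PCA in polynomial time. arXiv:1408.5352.

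Wein, A. S. (2025). Computational complexity of statistics: New insights from low-degree polynomials. arXiv:2506.10748.

Xu, M., Wang, J. and Eldar, Y. C. (2025). Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191.
}

\end{document}
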